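\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\title{Learning and forgetting under self-tuned unspecific reinforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the flow equations of the Association-Reinforcement-Hebb rule when the association strength is $g$ times the student's average error so far, and feedback comes after every $L$ patterns. On structured data the learning exponent is non-universal: it equals $\min(1/2,\,1-g/g_+)$ with an explicit $g_+$, above which perfect generalization is impossible. On weakly structured data there is an explicit range of gains in which the student learns and forgets infinitely often, each relapse time being about the square of the preceding one. Apart from one undecided value, the gains that work for all two-cluster data are exactly $1-1/L\le g\le 1$.
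\end{abstract}

\section{Introduction}

A learner that is told only how well it did on a whole series of decisions needs a standard against which to judge this number. If nobody supplies one, the obvious standard is its own past performance. We ask what this choice does in the long run.

The Association-Reinforcement (AR) Hebb rule of K\"uhn and Stamatescu \cite{ks} is a solvable model of this situation. It has two steps:

1. Every answer of the student, right or wrong, is stored by a Hebbian update of strength $\lambda$.

2. After $L$ answers the student is told its fraction $e$ of errors, and unlearns all $L$ associations with strength $e$.

For isotropic patterns and constant $\lambda$, the student ends either in perfect generalization or in a fixed point of poor generalization \cite{ks}. For two-cluster patterns, Biehl, K\"uhn and Stamatescu \cite{bks} found that $\lambda$ has to decrease with the number $\alpha$ of examples per weight. For $\lambda\propto\alpha^{-1/2}$ they exhibited solutions with error $\propto\alpha^{-1/2}$. As the most natural version they proposed the \emph{self-tuned} rule
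\[
\lambda=g\times(\text{average error observed so far}).
\]
On the basis of scaling and simulations they regarded the two prescriptions as equivalent and concluded that no fine-tuning is needed. They left open whether structured data admit non-universal learning curves. To our knowledge the later work on the model \cite{ks2,bergmann} does not settle this.

We prove that the two prescriptions are not equivalent.

a) For structured data the self-tuned rule has an exponent that depends continuously on the gain $g$, on $L$ and on the data. It vanishes at an upper threshold $g_+$ (Theorem \ref{t.str}).

b) For weakly structured data and $g_-<g<1-1/L$, the error has no limit. The student comes arbitrarily close to the teacher, loses the rule, and recovers, without end (Theorem \ref{t.weak}).

c) The gains that suit all data form, up to the single value $g_-$, a window of width $1/L$ (Theorem \ref{t.win}). Inside it the exponent is $O(1/L)$ for given data.

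Several ingredients have precedents. The fixed points at constant $\lambda$, and a single collapse into poor generalization, were found in \cite{ks}. Tuned parameters were tried numerically in \cite{stam}. In reinforcement learning $\lambda$ is called a baseline \cite{will}. A mistuned baseline is known to add an unsupervised drift to reward-modulated Hebbian learning \cite{loew,frem}, and constant reward offsets produce several learning regimes in the RL perceptron \cite{patel}. Repeated destabilization by a shrinking weight norm occurs in normalized networks with weight decay \cite{loba}. Here there is no weight decay, and the cycles are driven by the student's record of its own errors.

Section 2 sets up the flow equations and section 3 contains the theorems and their proofs. Section 4 discusses the results. Gaussian averages and a standard stability lemma are collected in the Appendix.

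\section{Self-tuned learning rule for perceptrons}

We use the model of \cite{bks} with complete recall and $L\ge2$. Patterns $\xi\in\mathbb R^N$ are Gaussian with unit covariance and mean $\pm\mu$, where $|\mu|=m$. The teacher is a unit vector $b$, and
\[
\mu=k_B\,b+\nu\,c_\perp,\qquad k_B=m\eta,\qquad \nu=m\sqrt{1-\eta^2},\qquad \eta=\cos z\in[0,1],
\]
with a unit vector $c_\perp\perp b$. The outputs are $s_B={\rm sign}(b\cdot\xi)$ and $s_J={\rm sign}(J\cdot\xi)$. One training period changes the student $J$ by $N^{-1/2}(\lambda-e)\sum_{l=1}^L s_J(\xi^l)\xi^l$.

Let $R$ and $U$ be the components of $J/\sqrt N$ along $b$ and $c_\perp$, and $W$ the length of the remainder. Write $\rho^2=R^2+U^2+W^2$, $j=J/|J|$ and $k=\mu\cdot j$. Let $x$ be the angle between $j$ and $b$, and $\eps$ the probability that $s_J\ne s_B$. For fixed $m$, $\eps$ and the quantity $\eps_g=x/\pi$ used in \cite{bks} agree up to bounded factors, which we write $\eps\asymp\eps_g$. With a standard Gaussian variable $G$ we put
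\[
\varphi(k)={\rm erf}(k/\sqrt2),\qquad \psi=\varphi',\qquad n(k)=k\varphi(k)+\psi(k)=\langle|k+G|\rangle .
\]
A subscript $B$ means evaluation at $k_B$. We also abbreviate
\begin{gather*}
a=1-\frac1L,\qquad r=\frac{\psi_B}{2L},\qquad \delta=\lambda-a\eps,\qquad \gamma=\delta-\frac1{2L},\\
V=(\lambda-\eps)^2+\frac{\eps(1-\eps)}{L}.
\end{gather*}
In these variables the flow equations of \cite{bks} for $N\to\infty$ are (Appendix \ref{a.exp})
\begin{align}
R'&=\gamma\,[\varphi(k)k_B+\psi(k)R/\rho]+n_B/2L,\label{e.R}\\
U'&=\gamma\,[\varphi(k)\nu+\psi(k)U/\rho]+\varphi_B\nu/2L,\label{e.U}\\
(W^2)'&=2\gamma\,\psi(k)W^2/\rho+V,\label{e.W}
\end{align}
where a prime on a dynamical variable means $d/d\alpha$. The self-tuned rule with gain $g>0$ is
\begin{equation}
\lambda=\frac{gM}{\alpha},\qquad M(\alpha)=\int_0^\alpha\eps,\qquad\text{so that}\qquad \alpha\lambda'=g\eps-\lambda.\label{e.lam}
\end{equation}
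All our statements concern the system (\ref{e.R})--(\ref{e.lam}). Three remarks will be used throughout.
\begin{itemize}
\item[a)] The average in (\ref{e.lam}) is Lipschitz in the supremum norm. Local existence, uniqueness and continuous dependence therefore hold at $\alpha=0$ too, with $\lambda(0)=g\eps(0)$. We assume $x(0)>0$, so $0<\lambda\le g$. While $x\le\pi/2$, $V$ is bounded below on finite intervals, so $W$ stays positive and the solution continues.
\item[b)] The direction of $J$ relaxes in the time $\sigma=\int d\alpha/\rho$, and $\lambda$ relaxes in the time $t=\ln\alpha$. Since $\rho=O(\alpha)$, $\sigma\to\infty$ when $\alpha\to\infty$.
\item[c)] Dividing $R,U,W,M,\alpha$ by $\rho(0)$ changes the equations only by a factor $1/\rho(0)$ in front of $V$. A large initial norm means a small learning rate.
\end{itemize}

\section{Convergence behaviour of the self-tuned algorithm}

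\subsection{Non-structured and weakly structured data}

Here $m$ is small and $\eta$ is arbitrary. Unless stated otherwise, positive constants $c,C$ and those implied by $O$ and $\asymp$ depend only on $L$ and $g$. Put $\kappa=\sqrt{2/\pi}$, $r_0=\kappa/2L$ and
\[
\Lambda(x)=\frac{ax}{\pi}-\frac{\sec x-1}{2L}.
\]
By Appendix \ref{a.exp}, $\eps=(x/\pi)(1+O(m^2))$ and
\begin{align}
dx/d\sigma&=-r_0\sin x+V\cot x/(2\rho)+O(m^2(\lambda+x)),\label{e.x}\\
\rho'&=\kappa\delta-r_0(1-\cos x)+V/(2\rho)+O(m^2(\lambda+x)),\label{e.rho}\\
R'&=\kappa\cos x\,(\lambda-\Lambda(x))+O(m^2).\label{e.R0}
\end{align}
At $x=\pi/2$ the last expression is $r_0+O(m^2)>0$, so the condition $x\le\pi/2$ persists.

The function $\Lambda$ is strictly concave on $[0,\pi/2)$. Its maximum $\lambda_c>0$ is attained at the solution $x_c$ of $\sin x/\cos^2x=2(L-1)/\pi$. For $0\le\lambda\le\lambda_c$ let $\bar x(\lambda)\ge x_c$ be the larger root of $\Lambda(x)=\lambda$. We define
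\[
g_-=\pi\lambda_c/x_c\in(0,a).
\]
For $L=10$ one finds $g_-\approx0.70$, $x_c/\pi\approx0.37$ and $\bar x(0)/\pi\approx0.47$.

\begin{theorem}\label{t.weak}
Let $g\notin\{g_-,a\}$ and $\tau>0$. There are $m_0,\rho_*>0$ such that every solution with $0\le m\le m_0$, $x(0)\le\pi/2$ and $\rho(0)x(0)\ge\rho_*$ behaves as follows.
\begin{itemize}
\item[(i)] If $g<g_-$, then $\eps_g>x_c/\pi$ for all large $\alpha$.
\item[(ii)] If $g_-<g<a$, there are times $T_n\to\infty$ and a constant $C_\tau$ such that, for all large $n$,
\[
\eps_g(T_n)\ge\frac{\bar x(0)}{\pi}-\tau,\qquad
\min_{[T_n,T_{n+1}]}\eps_g\le\frac{C_\tau}{T_n},\qquad
T_n^{2-\tau}\le T_{n+1}\le T_n^{2+\tau}.
\]
\item[(iii)] If $g>a$, then $\alpha^{1/2}\eps_g$ stays between positive constants as $\alpha\to\infty$.
\end{itemize}
\end{theorem}

Random initial weights of large norm, for which $x(0)=\pi/2$, are included. The proof follows the solution through three stages. Call a state \emph{$\theta$-good} if
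\[
x/\lambda\le\theta,\qquad \rho/\alpha\le\theta,\qquad M/\rho\le\theta,\qquad \lambda\rho\ge1/\theta .
\]
For $\theta\le1$ such a state has $\lambda\le g\theta^2$ and $\alpha\ge\rho\ge M\ge1/(g\theta^2)$.

\begin{lemma}\label{l.start}
Let $\theta>0$ and $x(0)\le\pi/2$. If $m$ is small enough and $\rho(0)x(0)$ is large enough, the solution passes through a $\theta$-good state.
\end{lemma}

\begin{proof}
It suffices to treat a sequence with $m\to0$, $\rho(0)x(0)\to\infty$ and $x(0)\to\beta\in[0,\pi/2]$. Let a hat denote division by $x(0)$ for $x,\lambda$, by $\rho(0)$ for $\rho,\alpha$, and by $\rho(0)x(0)$ for $M$. Since $V=O(\lambda+x)$, the rescaled solutions converge on bounded intervals to the solution of
\[
\frac{d\hat x}{d\sigma}=-r_0\frac{\sin\beta\hat x}{\beta},\qquad
\frac{d\ln\hat\rho}{d\sigma}=\frac{d\hat\rho}{d\hat\alpha}
=\kappa\beta\Big(\hat\lambda-\frac{a\hat x}{\pi}\Big)-r_0(1-\cos\beta\hat x),
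\]
with $\hat\lambda=g\hat M/\hat\alpha$ and $\hat M=\int\hat x\,d\hat\alpha/\pi$. For $\beta=0$ the first equation reads $d\hat x/d\sigma=-r_0\hat x$.

In this limit $\hat x$ decays exponentially in $\sigma$. Hence $\hat\rho$ is bounded below, $\hat\alpha\to\infty$, $\hat\lambda\to0$ and $d\hat\rho/d\hat\alpha\to0$. It follows that $\hat\rho/\hat\alpha\to0$ and that $\hat\rho$ and $\hat\alpha$ are $e^{o(\sigma)}$. So $\hat M$ has a finite positive limit and $\hat x/\hat\lambda\to0$. If $\beta>0$, integration of the second equation gives $\hat\rho\to\infty$. In either case $\beta\hat M/\hat\rho\to0$.

The first three conditions thus hold strictly at some finite $\sigma$. At that time $\lambda\rho=\hat\lambda\hat\rho\,\rho(0)x(0)\to\infty$ along the sequence.
\end{proof}

Put $W_0=1/\sqrt{2\pi}$, so that $r_0W_0=1/(2\pi L)$.

\begin{lemma}\label{l.learn}
Let $g\ne a$. For every small $\tau>0$ there is $\theta>0$ with the following property. Suppose that $m\le\theta$ and that the state at time $\alpha_1$ is $\theta$-good, with $M=M_1$.

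If $g>a$, the conclusion of Theorem \ref{t.weak}(iii) holds.

If $g<a$, there are times $\alpha_1<\alpha_*<\alpha_2$ such that $\eps(\alpha_*)\le C/M_1$ and, at $\alpha_2$,
\begin{equation}
\rho=\tau^{-4},\qquad W_0/2\le\rho x\le2W_0,\label{e.exit}
\end{equation}
and $\lambda\le C/M_1$. If moreover $M_1/\alpha_1$ is bounded below and $\alpha_1$ is large, then $\alpha_2=\alpha_1^{2+O(\tau)}$.
\end{lemma}

\begin{proof}
Take $\theta\le\tau^4$ and follow the solution as long as $\rho\ge\tau^{-4}$.

\emph{Upper bound on the error.} We claim that
\begin{equation}
x<\max\{\tau\lambda,\ (1+\tau)W_0/\rho\}.\label{e.bar}
\end{equation}
This is true at $\alpha_1$. While it holds, (\ref{e.lam}) gives $\lambda'<0$ whenever $\lambda>C\tau^4$. Thus $\lambda$ and $x$ are $O(\tau^4)$, and
\begin{equation}
\rho'=\kappa(\lambda-a\eps)+O(\tau^4)(\lambda+\eps).\label{e.rho1}
\end{equation}
In particular $\rho'$ and $\rho/\alpha$ are $O(\tau^4)$. The logarithmic $\sigma$-derivatives of $\lambda$ and $1/\rho$ are therefore at least $-O(\tau^4)$. At a first time of equality in (\ref{e.bar}), we use $V\le\eps/L+\lambda^2+\eps^2$ and $\lambda/x\le1/\tau$ in (\ref{e.x}) to get
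\[
\frac{d\ln x}{d\sigma}\le-r_0+\frac{r_0W_0}{\rho x}+O(\tau^2)\le-\frac{r_0\tau}{2}.
\]
So there is no such time.

\emph{Lower bound on the error.} From (\ref{e.W}), $V\ge\eps(1-\eps)/L$ and $W\le\rho x$,
\begin{equation}
\frac{dW}{d\sigma}=\gamma\psi W+\frac{\rho V}{2W}\ge r_0\big[(1-O(\tau^4))W_0-(1+O(\tau^4))W\big].\label{e.floor}
\end{equation}
After a $\sigma$-time depending only on $\tau$ we have $\rho x\ge W\ge(1-\tau)W_0$, and this persists. During that time $\lambda\rho$ and $\rho$ drop by at most a factor depending on $\tau$, so both remain large if $\theta$ is small.

Set $P=\lambda\rho$, $E=\eps\rho$, $E_0=W_0/\pi$ and $P_*=(g+a)E_0/2$. We have shown
\begin{equation}
(1-O(\tau))E_0\le E\le(1+O(\tau))E_0+\tau P,\label{e.E}
\end{equation}
where the lower bound is in force before $P$ can reach $P_*$. Furthermore,
\begin{equation}
\frac{dP}{dt}=gE-P+P\,\frac{d\ln\rho}{dt}.\label{e.P}
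\end{equation}

\emph{The case $g>a$.} For $P\ge P_*$, (\ref{e.rho1}) and (\ref{e.E}) give $\rho'\asymp\lambda$. At $P=P_*$ also $gE>P$, so $P$ never falls below $P_*$. Then $\rho'\ge c/\rho$, so $\rho$ grows at least like $\sqrt\alpha$. Now $M'\le g\tau M/\alpha+C/\rho$ shows that $M$ grows at most like $\sqrt\alpha$. So does $\rho$, because $\rho'\asymp gM/\alpha$. The claim follows from (\ref{e.E}).

\emph{The case $g<a$, while $P\ge P_*$.} Let $\zeta=M/\rho$, so that $\alpha/\rho=g\zeta/\lambda$. We have $\eps/\lambda=O(\tau+1/P)$, hence
\[
d\ln\rho/dt=g\kappa\zeta\,(1+O(\tau+1/P)).
\]
As long as $\zeta\le\sqrt\tau$,
\[
\frac{d\ln P}{dt}\le-1+\frac{2g}{g+a}+O(\sqrt\tau)\le-c,\qquad
\frac{d\ln\zeta}{dt}\le C\Big(\tau+\frac1P\Big)-g\kappa\zeta .
\]
The first inequality gives $\int dt/P\le C$. Above the level $\zeta=C\tau/g\kappa$, the second therefore lets $\zeta$ grow by a bounded factor only. So $\zeta=O(\tau)$ throughout, and $P$ reaches $P_*$ at some time $\alpha_*$. Until then $\rho\ge M\ge M_1>2\tau^{-4}$. In particular $\eps(\alpha_*)\le C/M_1$.

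Integrating $d\ln P/dt=-1+O(\tau+1/P)$ and $d\ln\rho/dt=O(\tau)$ gives
\begin{equation}
\ln\frac{\alpha_*}{\alpha_1}=(1+O(\tau))\ln P(\alpha_1)+O(1),\qquad
\ln\frac{\rho(\alpha_*)}{\rho(\alpha_1)}=O(\tau)\ln\frac{\alpha_*}{\alpha_1}.\label{e.time}
\end{equation}

\emph{The case $g<a$, after $\alpha_*$.} For $P\le P_*$ we have $E=(1+O(\tau))E_0$ and $-\rho'\asymp1/\rho\asymp\eps$. At $P=P_*$ the right side of (\ref{e.P}) is negative, so $P\le P_*$ persists. Hence $\rho$ falls to $\tau^{-4}$ at a time $\alpha_2$ with
\[
\alpha_2-\alpha_*\asymp\rho(\alpha_*)^2,\qquad M(\alpha_2)\le C\rho(\alpha_*).
\]
This gives (\ref{e.exit}) and $\lambda(\alpha_2)\le C/\rho(\alpha_*)\le C/M_1$. If $M_1/\alpha_1$ is bounded below, then $\rho(\alpha_1)$ and $P(\alpha_1)$ are of order $\alpha_1$, and (\ref{e.time}) gives the last claim.
\end{proof}

\begin{lemma}\label{l.conf}
Let $g<a$, $g\ne g_-$, and fix small $\tau,\theta>0$. Suppose that (\ref{e.exit}) holds at $\alpha_2$, and that $m$, $\lambda(\alpha_2)$ and $1/\alpha_2$ are small enough. Then $x\ge\bar x(0)-\tau$ at some time $T\in[\alpha_2,2\alpha_2]$.

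If $g<g_-$, then $x>x_c$ for all $\alpha\ge T$.

If $g>g_-$, the state is $\theta$-good at some time $\alpha\in[T,C'T]$, with $M\ge\alpha/C'$. Here $C'$ may depend on $\theta$.
\end{lemma}

\begin{proof}
\emph{Collapse.} Put $Y=\ln\tan^2x$. For $m=0$ and constant $\lambda$ the flow is planar:
\begin{equation}
R'=\kappa\cos x\,(\lambda-\Lambda(x)),\qquad
Y'=\frac{2r_0}{R^2}\,(R_\lambda(x)-R),\qquad
R_\lambda(x)=\frac{V\cot^2x}{2r_0}.\label{e.plane}
\end{equation}
On compact sets of $(R,Y)\in(0,\infty)\times\mathbb R$, the true flow differs from (\ref{e.plane}) by $O(m^2)$. Also $\lambda'=O(1/\alpha)$.

For $\lambda=0$ we have $V=a\eps^2+\eps/L$, so $d\ln V/dx<2/x<2/(\sin x\cos x)$. Thus $R_0(x)$ is decreasing. With $\bar R=R_0(\bar x(0))$ and $\bar Y=Y(\bar x(0))$, define
\[
\mathcal L=2r_0\Big(\ln R+\frac{\bar R}{R}\Big)-\kappa\int_{\bar Y}^Y\Lambda(x)\cos x\,dY .
\]
Along (\ref{e.plane}) with $\lambda=0$,
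\[
\mathcal L'=-2r_0\kappa R^{-2}\cos x\;\Lambda(x)\,(R_0(x)-\bar R)\le0,
\]
with equality only at $x=\bar x(0)$. The second term of $\mathcal L$ is non-negative and diverges as $Y\to+\infty$. So $R$ stays in a compact subset of $(0,\infty)$ and $Y$ is bounded above. It is bounded below because $R_0(x)\to\infty$ as $x\to0$. By LaSalle's principle \cite{khalil}, every orbit tends to $(\bar R,\bar Y)$.

For each $\lambda\in[0,\lambda_c)$, the fixed point of (\ref{e.plane}) with $x=\bar x(\lambda)$ is linearly stable. Indeed, its Jacobian has positive determinant because $d\Lambda/dx<0$ there, and its trace has the sign of $dR_\lambda/dx$. At the fixed point $\partial V/\partial\eps=1/L-2\delta=\sec x/L$, so
\[
\frac{d\ln V}{dx}\le\frac{1}{x(1-\eps)\cos x}<\frac{2}{\sin x\cos x},
\]
and the trace is negative.

For $\lambda=0$ the attraction is therefore uniform on the compact set (\ref{e.exit}). After a bounded time, at $T$ say, the true solution is as close to $(\bar R,\bar Y)$ as we wish.

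\emph{Waiting.} Fix $\lambda_1<\lambda_c$. By Lemma \ref{l.track} of the Appendix, $x$ stays arbitrarily close to $\bar x(\lambda)$ while $\lambda\le\lambda_1$. So $d\lambda/dt$ is arbitrarily close to $g\bar x(\lambda)/\pi-\lambda$. This function decreases to $(g-g_-)x_c/\pi$ at $\lambda_c$.

If $g<g_-$, choose $\lambda_1$ where the function is negative. Then $\lambda$ never reaches $\lambda_1$, and $x>x_c$ for ever. If $g>g_-$, then $\lambda$ reaches $\lambda_1$ within a bounded $t$-time. We continue with this case.

\emph{Escape.} On $[0,\pi/2]\times[\lambda_c,g]$ the continuous function $\cos x\,(\lambda-\Lambda(x))$ is non-negative. It vanishes only at $(x_c,\lambda_c)$, where $gx/\pi-\lambda>0$. By compactness there are $B>0$ and $\omega\in(0,\lambda_c/8)$ such that
\[
\frac{gx}{\pi}-\lambda+B\kappa\cos x\,(\lambda-\Lambda(x))\ge2c
\qquad\text{on }[0,\pi/2]\times[\lambda_c-2\omega,g].
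\]
Take $\lambda_1=\lambda_c-\omega$ and fix a large $\bar\rho$. For small $m$ and $1/\alpha_2$, (\ref{e.lam}) and (\ref{e.R0}) give
\[
\frac{d}{dt}\Big(\lambda+\frac{BR}{\alpha}\Big)\ge c
\qquad\text{while }\rho\le\bar\rho\text{ and }\lambda\ge\lambda_c-2\omega .
\]
Since $0\le BR/\alpha<\omega$, the condition on $\lambda$ persists. Since $\lambda\le g$, the norm reaches $\bar\rho$ within a bounded $t$-time.

\emph{Relearning.} Let $A$ be large. We choose $\bar\rho$ after $A$, and the bounds on $m$ and $1/\alpha_2$ last. By (\ref{e.x}), $dx/d\sigma\le-cA^{-2}$ whenever $x\ge A^{-2}$ and $\rho\ge CA^4$. Also $|d\ln\rho/d\sigma|\le C$. If $\bar\rho$ is large enough, we thus have $x\le A^{-2}$ after a bounded $\alpha$-time, at $\alpha_3$ say. At that time $\rho$ is bounded but still at least $CA^4$, and $\lambda\ge\lambda_c/2$.

On $[\alpha_3,A\alpha_3]$ we have $\lambda\ge\lambda_c/2A$, because $M$ increases. While $x\le A^{-2}$ this gives $\rho'\asymp\lambda$. So $\rho$ increases and $x\le A^{-2}$ persists. Hence $M\asymp\alpha_3$ on the whole interval, and $\rho\asymp\alpha_3\ln A$ at its end. There
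\[
\frac x\lambda=O\Big(\frac1A\Big),\qquad
\frac\rho\alpha\asymp\frac{\ln A}{A},\qquad
\frac M\rho\asymp\frac1{\ln A},\qquad
\lambda\rho\asymp\frac{\alpha_3\ln A}{A}.
\]
This state is $\theta$-good, and $M/\alpha\asymp1/A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.weak}]
Take $\theta$ from Lemma \ref{l.learn}. Lemma \ref{l.start}, applied with a still smaller $\theta$, gives a $\theta$-good state with $M$ as large as we wish. For $g>a$, Lemma \ref{l.learn} finishes the proof.

For $g<a$, the large value of $M$ makes $\lambda(\alpha_2)$ and $1/\alpha_2$ small enough for Lemma \ref{l.conf}, which proves (i). Since $M$ increases, the same holds in every later round. For $g>g_-$ the two lemmas can therefore be applied alternately for ever. Let $T_n$ be the successive times $T$ of Lemma \ref{l.conf}. They satisfy (ii) with $O(\tau)$ in place of $\tau$, which suffices.
\end{proof}

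\subsection{Structured data}

Now let $m>0$ be arbitrary and $0<\eta<1$. Constants may also depend on $m$ and $\eta$. Define
\begin{equation}
g_+=1-\frac1L+\frac{1+\nu^2}{L\,\varphi(m\eta)\,\nu\,n(\nu)},\qquad
p=\min\Big\{\frac12,\ 1-\frac g{g_+}\Big\}.\label{e.gp}
\end{equation}
Since $\nu\le n(\nu)\le\sqrt{1+\nu^2}$, we have $g_+>1$, and $g_+\to1$ as $m\to\infty$. For $L=10$, $m=1$, $\eta=0.6$, one of the cases considered in \cite{bks}, $g_+\approx1.34$. The gain $g=1$ then has $p\approx0.25$.

\begin{theorem}\label{t.str}
(a) If any solution has $\eps\to0$, then $g\le g_+$, and its average error satisfies $M/\alpha\ge\alpha^{-p-o(1)}$.

(b) Let $g<g_+$, and let either $g\ge a$ or $g>g_+/2$. There is $x_1\in(0,z]$, equal to $z$ if $g\le1$, with the following property. Let $0<x_2\le x_1$. Every solution with large enough $\rho(0)$, and with $j(0)$ close enough to the arc
\[
\{b\cos x+c_\perp\sin x:\ x_2\le x\le x_1\},
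\]
satisfies $\eps=\alpha^{-p+o(1)}$. If $g>g_+/2$, then $\alpha^p\eps$ has a finite positive limit. If $g<g_+/2$, it stays between positive constants.
\end{theorem}

The arc runs from the teacher towards the cluster axis. Section \ref{s.win} shows how a student reaches it from random weights.

We need the flow near the teacher. Let
\[
F(u,v)=\frac{\psi_B}{2}\Big\langle\big|\nu u+\sqrt{u^2+v}\;G\big|\Big\rangle,\qquad
K=\frac{r(1+\nu^2)}{\varphi_B\nu}.
\]
The function $F$ is smooth for $u^2+v>0$. It satisfies $F_v>0$, $F_u>0$ for $u>0$, and $uF_u+2vF_v=F$. The definition of $g_+$ says that
\begin{equation}
K|u|=(g_+-a)F(u,0).\label{e.K}
\end{equation}
By Appendix \ref{a.exp}, for small $x$,
\begin{align}
\eps&=F(U/\rho,W^2/\rho^2)\,(1+O(x)),\label{e.e1}\\
U'&=\varphi_B\nu\,(\lambda-a\eps-KU/\rho)+O(x(\lambda+x)),\label{e.U1}\\
\rho'&=n_B(\lambda-a\eps)+O((x+1/\rho)(\lambda+x)).\label{e.r1}
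\end{align}

\begin{proof}[Proof of (a)]
If $\eps\to0$, then $x,\lambda\to0$. As in (\ref{e.floor}), $dW/d\sigma\ge c-CW$. Hence eventually $\eps\ge c/\rho$, and $\rho\to\infty$.

Let $I=\int_0^\alpha\lambda$, which diverges by (\ref{e.lam}). By (\ref{e.r1}), $\rho=O(I+M)$, so $U=o(I+M)$. Equations (\ref{e.K})--(\ref{e.U1}) give
\[
U'\ge\varphi_B\nu\,(\lambda-g_+\eps)-o(\lambda+\eps).
\]
Integration yields $I\le(g_++o(1))M$. Thus $\alpha I'=gM\ge(g/g_+-o(1))I$. It follows that $I$, and with it $M$, is at least $\alpha^{g/g_+-o(1)}$. Since $M\le\alpha$, we get $g\le g_+$. Finally $\rho=O(M)$, so $M'\ge c/M$ and $M\ge c\sqrt\alpha$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: approach to the teacher.} First drop $V$ and start on the arc. Then $W=0$, and $dx/d\sigma=\Omega(x,\lambda)$ with
\begin{equation}
\Omega=\Big[\delta\varphi(k)+\frac{\varphi_B-\varphi(k)}{2L}\Big]m\sin(z-x)-r\sin x,\qquad k=m\cos(z-x).\label{e.Om}
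\end{equation}
On $[0,z]$ we have $k\ge k_B$ and $d\eps/dx\ge c$. Also $\Omega$ is non-decreasing in $\lambda$, and $\Omega(0,\lambda)>0$. We claim that
\begin{equation}
\Omega(x,g\eps(x))<0\qquad\text{for }0<x\le x_1.\label{e.neg}
\end{equation}
For $g\le1$ and $x_1=z$ this follows from Lemma \ref{l.wedge} of the Appendix. Otherwise it holds for small $x_1$, since the left side is $\varphi_B\nu(g-g_+)\eps+O(x^2)$. Consequently $0<x\le x(0)$ and $\lambda\le g\eps(x(0))$ at all times.

The norm cannot vanish at a finite $\alpha$. If it did, then $\sigma\to\infty$, $d\lambda/d\sigma\to0$, and $\lambda$ would have a positive limit. Whenever $\delta\le0$, $x$ would be bounded below and $\Omega\le-r\sin x$, so $d\delta/d\sigma$ would be bounded below by a positive number. Hence eventually $\delta>0$. By (\ref{e.Rpos}), $R>0$ would then increase, a contradiction.

Let $x_\infty=\limsup x$, so that $\limsup\lambda\le g\eps(x_\infty)$. If $x_\infty>0$, then by (\ref{e.neg}) $\Omega$ is eventually uniformly negative for $x$ near $x_\infty$. This contradicts the definition of $x_\infty$. Therefore $x$, $\lambda$, $\rho'$ and $\rho/\alpha$ tend to zero.

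Introduce the variables
\[
u=\frac{U}{\lambda\rho},\qquad v=\frac{W^2}{(\lambda\rho)^2},\qquad s=\frac1{\lambda\rho},\qquad \zeta=\frac M\rho .
\]
On the planar solution $u>0$, and (\ref{e.K})--(\ref{e.U1}) give
\[
\frac{du}{d\sigma}=\varphi_B\nu\,(1-g_+F(u,0))+o(1+u)-gu\,\frac{\eps}{\lambda}\,\frac\rho\alpha .
\]
The last term is negative, so $u$ is bounded, and that term is then $o(1)$. Hence $u\to u_0$, where $F(u_0,0)=1/g_+$. It follows that $d\ln M/dt\to g/g_+$ and $\rho'/M'\to n_B(g_+-a)$. So $\zeta\to\zeta_0=1/(n_B(g_+-a))$.

We return to the true flow. By remark c), continuous dependence and compactness of the arc, we may assume that it reaches a state where $(u,v,s,\zeta,\lambda)$ is as close as we wish to $(u_0,0,0,\zeta_0,0)$. We call this the entry state.

\emph{Step 2: fast variables.} We have $\rho/\alpha=\lambda/(g\zeta)$ and $1/\rho=s\lambda$. So on compact sets of $(u,v,s,\zeta)$ with $u,\zeta>0$,
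\begin{align}
\frac{du}{d\sigma}&=\varphi_B\nu\,(1-aF-Ku)+O(\lambda),&
\frac{dv}{d\sigma}&=-2rv+\frac{sF}{L}+O(\lambda),\label{e.fast}\\
\frac{d\ln\lambda}{dt}&=gF-1+O(\lambda),&
\frac{d\ln\rho}{dt}&=gn_B\zeta(1-aF)+O(\lambda),\label{e.slow}
\end{align}
where $F=F(u,v)$. Also $ds/d\sigma=O(\lambda)$.

The fixed points of (\ref{e.fast}) with $u\ge0$, at $\lambda=0$, can be labelled by the value $f\in[1/g_+,1/a]$ of $F$. Namely $u=(1-af)/K$; then $F(u,v)=f$ determines $v\ge0$, by (\ref{e.K}); and $s=\psi_Bv/f$. By homogeneity $F(u/f,v/f^2)=1$, so $v/f^2$ increases with $f$, with positive derivative where $u>0$. Hence $ds/df>0$ on the closed interval. We obtain an increasing smooth function $f(s)$ on an interval $[0,s_1]$, with $f(0)=1/g_+$. The function $h(s)=1-af(s)$ satisfies $h\asymp s_1-s$.

For $s<s_1$ these fixed points are linearly stable. Both entries in the first row of the Jacobian are negative. The second row consists of $sF_u/L\ge0$ and $-2r+2rvF_v/F\le-r$. So the trace is negative and the determinant is positive.

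\emph{Step 3: bounds while $s\le s_*$.} Fix $s_*\in(0,s_1)$, and then a small $\tau>0$. Put $\zeta_+=2f(s_*)/(n_Bh(s_*))$. We claim that, for a close enough entry state and as long as $s\le s_*$:
\begin{itemize}
\item $(u,v)$ is within $\tau$ of the fixed point belonging to $s$;
\item $\zeta_0/2\le\zeta\le\zeta_+$;
\item $\lambda$ does not exceed its entry value, which is below $\tau$.
\end{itemize}
While these three statements hold, Lemma \ref{l.track} prevents the first from failing. By (\ref{e.slow}), $\rho$ grows at least like a positive power of $\alpha$, and
\begin{equation}
\frac{d\ln\zeta}{dt}=g(f-n_B\zeta h)+O(\tau),\qquad
\frac{d\ln s}{dt}=1-gf-gn_B\zeta h+O(\tau).\label{e.zs}
\end{equation}
The ratio $f/(n_Bh)$ increases from $\zeta_0$ to $\zeta_+/2$ on $[0,s_*]$, so the second statement cannot fail. For the third, choose $s_3>0$ with $gf(s_3)<1$, and let $s<s_3$ at entry. For $s\le s_3$, $\ln\lambda$ decreases at a positive rate in $t$. For $s>s_3$, $\lambda<1/(s_3\rho)$ is below its entry value.

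If $s\le s_*$ for all time, the same argument shows $\lambda\to0$. Lemma \ref{l.track} then gives $\eps/\lambda=f(s)+O(\lambda)$ for large $\alpha$, because $d\ln\lambda/d\sigma\to0$. We also note that
\begin{equation}
\frac{M^2}{\alpha}=\frac{\zeta}{gs},\qquad
\frac{d}{dt}\ln\frac{M^2}{\alpha}=2g\,\frac\eps\lambda-1.\label{e.M2}
\end{equation}

\emph{Step 4: the case $g>g_+/2$.} Take $s_*=s_1/2$. Since $gf\ge g/g_+>1/2$, $M^2/\alpha$ grows at least like a positive power of $\alpha$. So $s$ never exceeds $2\zeta_+/\zeta_0$ times its entry value, stays below $s_*$, and decays like a power of $\alpha$ or faster. The same decay then holds for $\lambda$. Therefore
\[
d\ln\lambda/dt=g/g_+-1+O(s+\lambda)
\]
has an integrable remainder. So $\alpha^p\lambda$ has a positive limit, and $\eps/\lambda\to1/g_+$.

\emph{Step 5: the case $a\le g\le g_+/2$.} Here $gf\ge1-h$. Put $\zeta_1=2/(gn_B)$, and choose $s_2\in(0,s_1)$ with $h(s_2)\le1/8$. For $s_2\le s\le s_*$, and $\tau$ small depending on $s_*$, (\ref{e.zs}) gives
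\[
\frac{ds}{dt}\le2sh\le C_1(s_1-s),\qquad
\frac{d\ln\zeta}{dt}\ge\frac12\ \text{ if }\zeta\le\zeta_1,\qquad
\frac{ds}{dt}<0\ \text{ if }\zeta\ge\zeta_1 .
\]
During an excursion above $s_2$, $s$ can thus increase only in an initial $t$-interval of length at most $t_1=2|\ln(2\zeta_1/\zeta_0)|$. Hence $s_1-s\ge(s_1-s_2)e^{-C_1t_1}$. Neither $C_1$ nor $t_1$ depends on $s_*$. We may therefore choose $s_*$ at the outset so close to $s_1$ that it is never reached.

By (\ref{e.M2}), $M^2/\alpha$ is bounded below. Its logarithmic $t$-derivative is $2f(s)g-1+o(1)$, where $s\asymp\alpha/M^2$. When $M^2/\alpha$ is large, this is close to $2g/g_+-1$. So $M^2/\alpha$ is bounded if $g<g_+/2$, and is $\alpha^{o(1)}$ if $g=g_+/2$. Since $\eps\asymp\lambda=gM/\alpha$, the proof is complete.
\end{proof}

\subsection{Gains that work for all data}\label{s.win}

The student knows neither $m$ nor $\eta$, so it needs a protocol that does not use them. It starts from random weights ($R=U=0$, $W>0$) and trains at $\lambda=1$ for a preparatory period. It then resets its clock and switches to (\ref{e.lam}). Call the gain \emph{safe} if, for all $m>0$ and $0<\eta<1$, every sufficiently long preparation leads to $\eps\to0$.

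\begin{theorem}\label{t.win}
Every gain in $[1-1/L,\,1]$ is safe. No other gain is safe, with the possible exception of $g=g_-$. For $g\in[1-1/L,\,1]$ the error is $\alpha^{-p+o(1)}$, and
\[
p<\frac1L\;\frac{1+\nu^2}{\varphi(m\eta)\,\nu\,n(\nu)} .
\]
\end{theorem}

\begin{proof}
During the preparation $1/2L\le\gamma\le1$. By (\ref{e.R}) and (\ref{e.U}), $R$ and $U$ stay non-negative and $U\ge c\alpha$. The combination $Z=R\sin z-U\cos z$ obeys $Z'=\gamma\psi Z/\rho+r\sin z$, so $Z\ge c\alpha$. Since $\rho=O(\alpha)$, for large $\alpha$
\[
\Big(\frac{W^2}{Z^2}\Big)'=-\frac{2r\sin z}{Z}\,\frac{W^2}{Z^2}+\frac V{Z^2}
\le-\frac c\alpha\,\frac{W^2}{Z^2}+\frac{C}{\alpha^2}.
\]
Thus $W/\rho\to0$ and $\rho\to\infty$, and $j$ approaches the arc of Theorem \ref{t.str} with $x_1=z$ and some $x_2>0$.

For $a\le g\le1$ we have $g<g_+$, and Theorem \ref{t.str}(b) applies. The bound on $p$ follows from $p\le1-a/g_+<g_+-a$. For $g>1$, take $m$ so large that $g_+<g$ and use Theorem \ref{t.str}(a). For $g<a$ with $g\ne g_-$, take $m$ small and use Theorem \ref{t.weak}.
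\end{proof}

\section{Summary and Discussion}

The scaling $\lambda\propto\eps\propto\alpha^{-1/2}$ is consistent with the self-tuned rule, but the rule need not follow it. It can fail in two ways.

On structured data blind association pulls the student towards the cluster axis. This keeps the error at $\lambda/g_+$ or more on average. These errors enter the record and hold $\lambda$ up, which produces the exponent $1-g/g_+$. Non-universal learning curves thus do occur for structured data, which answers the question left open in \cite{bks}. Our results do not contradict the findings of that paper for the prescribed schedule $\lambda\propto\alpha^{-1/2}$.

The second failure comes from the fact that each error also causes the other $L-1$ associations to be unlearned. The norm shrinks unless $\lambda$ compensates for this loss $a\eps$. Once a long period of good performance dominates the record, $\lambda\approx g\eps$, and for $g<a$ the compensation is insufficient. The student then collapses. The errors that follow raise $\lambda$ again, and for $g>g_-$ they raise it enough to restart learning. Both failures are avoided for all data only within $1/L$ of $g=1$, so long training periods do require fine-tuning.

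Our results concern the flow equations, in which $N\to\infty$ is taken first, and we make no claim about finite $N$. The cycles are proved only for weak structure. For strong structure, convergence is proved from the initial states of Theorem \ref{t.str}, and not from unprepared random weights. The borderline gains $g_-$ and $g_+$ remain undecided.

\section{Appendix}

\subsection{Expectation values}\label{a.exp}

By symmetry we may take the pattern mean to be $+\mu$. Gaussian integration gives
\[
H(j):=\langle s_J\xi\rangle=\varphi(k)\mu+\psi(k)j .
\]
The other $L-1$ patterns of a period are independent of a given one, and $s_J\mathbf 1_{s_J\ne s_B}=(s_J-s_B)/2$. The drift per pattern is therefore
\begin{equation}
\langle(\lambda-e)s_J\xi\rangle=\delta H(j)+\frac{H(b)-H(j)}{2L}=\gamma H(j)+\frac{H(b)}{2L}.\label{e.drift}
\end{equation}
The fluctuations add $\langle(\lambda-e)^2\rangle=V$ to $(\rho^2)'$ and nothing to $R'$ or $U'$. This gives (\ref{e.R})--(\ref{e.W}), which are the equations of \cite{bks} with $\mathcal R=R$, $\mathcal Q=\rho^2$ and $\mathcal D=R\cos z+U\sin z$. On the arc between $b$ and $\mu$ we have $0<H(j)\cdot b\le\langle|b\cdot\xi|\rangle=H(b)\cdot b$. So there
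\begin{equation}
\delta>0\quad\Longrightarrow\quad R'>0.\label{e.Rpos}
\end{equation}

Let $l$ be the component of $\mu$ along the unit tangent at $j$ to the great circle from $b$ through $j$. The tangential and radial parts of (\ref{e.drift}) give
\begin{align*}
\frac{dx}{d\sigma}&=\Big[\delta\varphi(k)+\frac{\varphi_B-\varphi(k)}{2L}\Big]l-r\sin x+\frac{V\cot x}{2\rho},\\
\rho'&=\delta\,n(k)-\frac{n(k)-\varphi_Bk-\psi_B\cos x}{2L}+\frac V{2\rho}.
\end{align*}
The error region is a double wedge. Integrating over it in polar coordinates gives
\[
\eps=\frac12\int_0^x\psi(k)\,n(l)\,dx,
\]
with $k$ and $l$ taken along the great circle.

For small $m$ we use $|k|,|l|\le m$ and $|k-k_B|\le mx$. This gives $\eps=(x/\pi)(1+O(m^2))$, (\ref{e.x}) and (\ref{e.rho}), while (\ref{e.R0}) follows from (\ref{e.R}). For small $x$ we use
\[
k-k_B=\nu U/\rho+O(x^2),\qquad l=\nu U/\sqrt{U^2+W^2}+O(x),
\]
together with $dn/dk=\varphi$ and (\ref{e.U}). This gives (\ref{e.e1})--(\ref{e.r1}).

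\subsection{A Gaussian inequality}

\begin{lemma}\label{l.wedge}
The function (\ref{e.Om}) satisfies $\Omega(x,\eps(x))<0$ for $0<x\le z$.
\end{lemma}

\begin{proof}
The case $x=z$ is immediate, so let $x<z$. Work in the plane of $b$ and $c_\perp$, and let $\phi$ be the Gaussian density there with mean $\mu$. Let $\Pi$ be the probability of the wedge $\mathcal W=\{b\cdot\xi>0>j\cdot\xi\}$. Then $\varphi_B-\varphi(k)=\langle s_B-s_J\rangle=4\Pi-2\eps$. At $\lambda=\eps$ we have $\delta=\eps/L$, so
\[
2L\,\Omega=\big[4\Pi-2\eps(1-\varphi(k))\big]m\sin(z-x)-\psi_B\sin x .
\]
It remains to show that $4\Pi\,m\sin(z-x)\le\psi_B\sin x$.

Let $j_\perp=c_\perp\cos x-b\sin x$. Then $j_\perp\cdot\mu=m\sin(z-x)$, and $j_\perp\cdot\xi<0$ on $\mathcal W$. Since $\nabla\phi=(\mu-\xi)\phi$,
\[
\Pi\,m\sin(z-x)\le\int_{\mathcal W}j_\perp\cdot\nabla\phi
=\sin x\;\frac{\psi_B}{2}\,{\rm Prob}(\nu+G<0)\le\frac{\psi_B\sin x}{4}.
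\]
The equality is the divergence theorem. Only the side $b\cdot\xi=0$ contributes, because $j_\perp$ is parallel to the other side.
\end{proof}

\subsection{Slowly moving fixed points}

The following fact is standard; see \cite[section 9.6]{khalil}.

\begin{lemma}\label{l.track}
Let $X(y,q)$ be a smooth vector field with a smooth curve of linearly stable zeros $y_*(q)$, where $q$ ranges over a compact interval. There are constants $c,C>0$ and a function $\Delta(y,q)\asymp|y-y_*(q)|$ such that, along every path with $\dot y=X(y,q)+\chi$,
\[
\dot\Delta\le-c\Delta+C(|\chi|+|\dot q|)\qquad\text{whenever }0<\Delta\le c .
\]
\end{lemma}

\begin{proof}
Let $A(q)$ be the Jacobian at $y_*(q)$. The equation $A^TS+SA=-\mathbf 1$ has a positive definite solution $S(q)$, smooth in $q$. Put $\Delta^2=(y-y_*)^TS(y-y_*)$. Its derivative is $-|y-y_*|^2+O(\Delta^3)+O(\Delta)(|\chi|+|\dot q|)$, which gives the claim.
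\end{proof}

\end{document}
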